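\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\id}{\mathbb I}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}

\title[The optimal exponent for Hastings' factorization]{Entropy Area Laws and Low-Rank Approximability from Hastings' Factorization: The Optimal Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Entropy Area Laws, Low-Rank Approximation, Hastings Factorization, Tensor Trains, Quantum Fingerprinting}

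\begin{document}

\begin{abstract}
Hastings' proof of the 1D area law and Ali's extension to unbounded Hamiltonians rest on one estimate. At every cut, the ground state projection is the product of a left operator, a right operator and an operator on the $2l$ nearest sites, up to an error $O((1+l/\xi)2^{-l/\xi})$. We determine, to leading order in the exponent, how much entanglement this estimate permits. For every $q\geq2$ and all large $\xi$, we construct explicit states on chains of $q$-level sites that satisfy it at every cut and for every $l$, and have entanglement entropy at least $q^{\xi-O(\sqrt{\xi\log\xi})}$. Hastings' argument gives the upper bound $O(\xi q^{\xi}\log q)$. Thus his exponential factor, including its base, is optimal for this method. We also show that the estimate with $\xi=1$ is compatible with Tensor Train ranks exponential in the number of sites $d$, at fixed accuracy, when the sites have dimension $d^{1+o(1)}$.

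These results concern what follows from the factorization at single cuts. We do not claim that our states are ground states of gapped local Hamiltonians, for which other methods give better bounds.
\end{abstract}

\maketitle

\section{Introduction}

How entangled can a state be if, wherever the chain is cut, its projection splits into a left and a right factor up to a correction near the cut? The question comes from the first proof of the 1D area law. Hastings \cite[Lemma 1]{Hastings} showed that the projection $\rho$ onto the unique gapped ground state of a spin chain satisfies
\begin{equation}\label{eq:intro}
\|O_BO_LO_R-\rho\|\lesssim 2^{-l/\xi}.
\end{equation}
Here $O_L$ and $O_R$ act on the two sides of the cut, and $O_B$ acts on the $2l$ sites nearest to it. The rest of his proof does not use the Hamiltonian. For sites of dimension $q$, it ends with an entropy bound whose leading factor is $q^{\xi}$, and with Tensor Train (TT) ranks that are polynomial in the number of sites $d$.

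Ali \cite{Ali} carried this scheme over to unbounded Hamiltonians on infinite dimensional sites. His main result is \eqref{eq:intro} in that setting (\cite[Theorem 4.11]{Ali}, see also \cite{Ali2}). He deduces an area law under two further assumptions: a bound $S_{\max}$ on the single site entropies, and a condition on the ranks produced by $O_B$. He also conjectures that \eqref{eq:intro} suffices for approximability, i.e., for TT ranks polynomial in $d$ at fixed accuracy (\cite[Section 4.4]{Ali}).

For ground states of spin chains the factor $q^\xi$ is known to be too large. The bounds in \cite{AKLV,Huang} are polynomial in $\log q$ and in the inverse gap, and their TT ranks are subpolynomial in $d$. For lower bounds in that setting see \cite{GH,ABHHT,Kuwahara}. However, the proofs in \cite{AKLV,Huang} return to the Hamiltonian and count the ranks of its powers. They leave open whether a better argument could extract such bounds from \eqref{eq:intro} alone. This would be useful, since the constants in \eqref{eq:intro} do not depend on the dimension of the sites.

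We show that there is no such argument. Our main result is Theorem \ref{thm:main}. For every $q\geq2$ and all large $\xi$, it provides a state on $q$-level sites for which the error in \eqref{eq:intro} is at most $8(1+l/\xi)2^{-l/\xi}$, at every cut and for every $l$, and whose entropy across one cut is at least
\[
q^{\xi-O(\sqrt{\xi\log\xi})}.
\]
This matches the upper bound $O(\xi q^\xi\log q)$ of Theorem \ref{thm:upper} to leading order in the exponent. Merging sites, we obtain states that satisfy \eqref{eq:intro} with absolute constants and have sites of dimension $d^{1+o(1)}$, but need TT ranks exponential in $d$ (Corollary \ref{cor:merge}). Hence Ali's conjecture, read as an implication from \eqref{eq:intro}, fails even if the single site ranks are almost linear in $d$. Two elementary examples complete the picture. For fixed $q$, polynomial TT ranks cannot be improved to subpolynomial ones. For infinite dimensional sites, \eqref{eq:intro} and a bound $S_{\max}$ do not imply an area law.

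The closest earlier examples are due to Hastings. The expander states of \cite{HastingsExp} combine large entropy with decaying correlations. But he observed that they violate a consequence of \eqref{eq:intro}, and reported finding no highly entangled matrix product state that obeys it (\cite[Lemma 3 and the discussion after it]{Hastings}). His random MERA states \cite{HastingsMERA} were introduced to test the bound of \cite{BH}. They have linear mutual information between neighboring intervals up to exponentially large lengths, so one intermediate step of the proof is tight up to a constant in the exponent. They are not shown to satisfy \eqref{eq:intro}. We know of no earlier superpolynomial lower bound under \eqref{eq:intro}.

Our construction borrows three ideas. That a small test can certify a large entangled state was shown in \cite{AHLNSV}. Small-bias sets \cite{NN} were used to select Pauli operators in \cite{AS}. The permutation test for quantum fingerprints, together with its error estimate, is from \cite{BCWW}. What is new is a state that contains such a test at every cut and on every length scale, at asymptotically optimal cost.

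Section \ref{sec:notation} fixes the notation and the precise form of \eqref{eq:intro}. Section \ref{sec:upper} contains the upper bounds and the two elementary examples. In Section \ref{sec:lower} we construct the states and prove the main result. Section \ref{sec:summary} reviews the argument and its limitations.

\section{Notation}\label{sec:notation}

Let $\psi$ be a unit vector in a tensor product $\mathcal H_1\otimes\cdots\otimes\mathcal H_d$ of separable Hilbert spaces, and let $\rho$ be the projection onto $\psi$. For a set of sites $I$, we write $\rho_I$ for the reduced density operator and $S(\rho_I)$ for its von Neumann entropy. Logarithms without a subscript are to base $2$.

The \emph{cut} $j$ separates $L=[1,j]$ from $R=[j+1,d]$. The eigenvalues of $\rho_{1,j}:=\rho_L$ are $\lambda_1^j\geq\lambda_2^j\geq\cdots$. The TT ranks of a vector are its Schmidt ranks at the $d-1$ cuts. We set
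\[
r_\delta(\psi):=\min\{r:\ \|\psi-\phi\|\leq\delta\text{ for some $\phi$ with all TT ranks at most $r$}\}.
\]
The squared distance from $\psi$ to the vectors of Schmidt rank at most $r$ at the cut $j$ is $\sum_{k>r}\lambda_k^j$. For finite dimensional sites, \cite[Theorem 2.2]{Oseledets} gives
\begin{equation}\label{eq:ttsvd}
\sum_{j=1}^{d-1}\sum_{k>r}\lambda_k^j\leq\delta^2\quad\Rightarrow\quad r_\delta(\psi)\leq r.
\end{equation}

An operator is \emph{supported} on $I$ if it is the tensor product of an operator on $I$ and the identity on the other sites. Let $P_I$ be the projection onto the support of $\rho_I$, regarded as an operator supported on $I$. An operator supported on $I$ that fixes $\psi$ fixes each of its Schmidt vectors on $I$. Taking adjoints, we obtain
\begin{equation}\label{eq:support}
K\text{ supported on }I,\quad K^*\psi=\psi\quad\Rightarrow\quad P_IK=P_I.
\end{equation}
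In particular, $P_{I'}\leq P_I$ for $I\subset I'$.

\begin{definition}[Factorization]\label{def:fact}
Let $C,\xi\geq1$. We call $\psi$ \emph{$(C,\xi)$-factorizing} if the following holds for every cut $j$ and every integer $l\geq1$. There are orthogonal projections $O_L$, $O_R$ supported on $L$, $R$, respectively, and an operator $O_B$ of norm at most $1$ supported on $B=[j-l+1,j+l]\cap[1,d]$, such that
\begin{equation}\label{eq:fact}
\|O_BO_LO_R-\rho\|\leq\varepsilon(l):=C(1+l/\xi)\,2^{-l/\xi}.
\end{equation}
\end{definition}

The operators $O_L$ and $O_R$ constructed in \cite{Hastings,Ali} are spectral projections. Both proofs first produce a polynomial factor in $l$ and then absorb it into the exponential. We keep a linear factor because we track the exact rate. Corollary \ref{cor:pure} treats purely exponential errors. Note that $\varepsilon(l)$ is decreasing for $l\geq\xi$.

Appending sites in a product state at either end of the chain preserves Definition \ref{def:fact}: one includes the projection onto that product state in $O_L$ or $O_R$. We refer to this as \emph{padding}.

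\section{Factorization and Area Laws}\label{sec:upper}

\subsection{Upper Bounds}

The argument in this subsection is that of \cite{Hastings}. We include it because the exponent is sensitive to the factor $2$ in the next lemma. Throughout, $\psi$ is $(C,\xi)$-factorizing and all its single site entropies are at most $S_{\max}<\infty$.

\begin{lemma}\label{lem:mi}
Let $B=[j-l+1,j+l]\subset[1,d]$ and suppose $\lambda_1^j\leq\varepsilon:=\varepsilon(l)$. Then
\[
S(\rho_{B\cap L})+S(\rho_{B\cap R})-S(\rho_B)\geq2\log(1/\varepsilon)-7.
\]
\end{lemma}

\begin{proof}
We may assume $\varepsilon\leq1/6$, since otherwise the right-hand side is negative. Put $T=O_BO_LO_R$ and $\sigma=\rho_L\otimes\rho_R$. From $T(\id-O_L)=0$ we get $\|(\id-O_L)\psi\|=\|\rho(\id-O_L)\|\leq\varepsilon$, and the same holds for $O_R$. Since $\sigma$ and $\rho$ have the same marginals on $L$ and on $R$,
\[
\|(\id-O_LO_R)\psi\|\leq2\varepsilon,\qquad\|(\id-O_LO_R)\sigma^{1/2}\|_{\HS}\leq2\varepsilon,
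\]
where $\|\cdot\|_{\HS}$ is the Hilbert--Schmidt norm. Moreover, $\|\rho\sigma^{1/2}\|_{\HS}^2=\sum_k(\lambda_k^j)^3\leq\varepsilon^2$. With \eqref{eq:fact} it follows that
\[
a:=\|O_B\psi\|^2\geq(1-3\varepsilon)^2\geq1-6\varepsilon,\qquad b:=\|O_B\sigma^{1/2}\|_{\HS}^2\leq(4\varepsilon)^2.
\]

The quantity to be estimated is the relative entropy of $\rho_B$ with respect to $\sigma_B$. It does not increase under the measurement $\{O_B^*O_B,\id-O_B^*O_B\}$ (see \cite{Lindblad}). Hence it is at least
\[
a\log\frac1b-1\geq2\log\frac1{4\varepsilon}-12\varepsilon\log\frac1{4\varepsilon}-1\geq2\log\frac1\varepsilon-7,
\]
where we used $x\log(1/x)\leq2/3$.
\end{proof}

\begin{proposition}\label{prop:goodcut}
Let $K=\lfloor\xi S_{\max}+2\log C\rfloor+14$ and $\ell=2^K\lceil\xi\rceil$. Every interval of $\ell$ sites has an interior cut $j$ with $\lambda_1^j>\varepsilon(\ell)$.
\end{proposition}

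\begin{proof}
Suppose not. For $0\leq i\leq K$, divide the interval into blocks of length $l_i=2^i\lceil\xi\rceil$. Let $s_i$ be the sum of their entropies, divided by $\ell$. Since $\varepsilon(\ell)\leq\varepsilon(l_i)$, Lemma \ref{lem:mi} applies with $l=l_i$ at the midpoint of each block of length $l_{i+1}$. As $2^i\leq l_i/\xi\leq2^{i+1}$, we obtain
\[
s_{i+1}\leq s_i-\frac{2\log(1/\varepsilon(l_i))-7}{2l_i}\leq s_i-\frac1\xi+\frac{\log C+i+11/2}{2^i\xi}.
\]
Summing over $i$ and using $s_0\leq S_{\max}$ gives $0\leq\xi s_K\leq\xi S_{\max}-K+2\log C+13<0$, a contradiction.
\end{proof}

\begin{theorem}[Upper Bounds]\label{thm:upper}
Let $\psi$ be a $(C,\xi)$-factorizing state on $d$ sites of dimension $q\geq2$. For every cut $j$ and every $0<\delta<1$,
\[
S(\rho_{1,j})\leq2^{18}C^2\xi q^\xi\log q,\qquad
\log_qr_\delta(\psi)\leq2^{17}C^2\xi q^\xi+6\xi\log(d/\delta^2).
\]
\end{theorem}

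\begin{proof}
Take $S_{\max}=\log q$ in Proposition \ref{prop:goodcut}, so that $\ell\leq2^{15}C^2\xi q^\xi$. For $m\geq\ell$ we have $m/\xi\geq2^{13}C^2$ and hence $\varepsilon(m)\leq2^{-m/(2\xi)}$. We claim that
\begin{equation}\label{eq:tail}
\sum_{k>q^{3m}}\lambda_k^j\leq2^{-m/(2\xi)}\qquad(m\geq\ell).
\end{equation}

This is trivial if $d<\ell$. Otherwise there is a cut $j'$ with $|j-j'|\leq\ell$ and $\lambda:=\lambda_1^{j'}>\varepsilon(\ell)\geq\varepsilon(m)$. Let $\varphi$ be a unit product vector across $j'$ with $\rho\varphi=\sqrt\lambda\,\psi$. Apply \eqref{eq:fact} at $j'$ with $l=m$. The vector $\lambda^{-1/2}O_BO_LO_R\varphi$ has squared distance at most $\varepsilon(m)^2/\lambda\leq\varepsilon(m)$ from $\psi$. Its Schmidt rank at $j'$ is at most $q^{2m}$, the dimension of the space of operators on $m$ sites. So its Schmidt rank at $j$ is at most $q^{2m+\ell}$, which proves \eqref{eq:tail}.

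The rank bound follows from \eqref{eq:ttsvd} and \eqref{eq:tail} with $m=\ell+\lceil2\xi\log(d/\delta^2)\rceil$. For the entropy, let $\iota(k)$ be the least $i\geq1$ with $k\leq q^{3i\ell}$. By \eqref{eq:tail}, the indices with $\iota(k)>i$ have total weight at most $2^{-i}$. Thus $\sum_k\lambda_k^j\iota(k)\leq2$. The numbers $(2q^{3\ell})^{-\iota(k)}$ sum to at most $1$, so Gibbs' inequality gives $S(\rho_{1,j})\leq2(1+3\ell\log q)\leq8\ell\log q$.
\end{proof}

\subsection{Two Elementary Examples}

The term $\xi\log d$ in Theorem \ref{thm:upper} has the right order. In both examples we use that the projections onto unit vectors $\phi$, $\phi'$ are at distance $(1-|\langle\phi,\phi'\rangle|^2)^{1/2}$.

\begin{proposition}\label{prop:power}
For all $q\geq2$, all sufficiently large $\xi$ and all $d\geq q^\xi$, there is a $(1,\xi)$-factorizing state on $d$ sites of dimension $q$ with $\log_qr_{1/2}(\psi)\geq\frac15\xi\log d-3$.
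\end{proposition}

\begin{proof}
Put $t=\lfloor\frac15\xi\log d\rfloor$, $\theta=2^{-4t/\xi}$ and $N=\lfloor d/(2t)\rfloor$. Since $\theta\geq d^{-4/5}$ and $\xi\leq\log d$, we have $\theta N\geq1$ for large $\xi$. Let $e_0,\ldots,e_{q^t-1}$ be the product basis of $t$ sites, and set
\[
\varphi=\sqrt{1-\theta}\,e_0\otimes e_0+\sqrt{\frac{\theta}{q^t-1}}\sum_{\alpha\neq0}e_\alpha\otimes e_\alpha.
\]
Let $\psi$ be $\varphi^{\otimes N}$, padded to length $d$.

Blocks that are not cut are projected onto $\varphi$ by $O_L$ or $O_R$. If $l\geq2t$, then $O_B$ does the same for the block that is cut. If $l<2t$, then $O_L$ and $O_R$ project that block onto the product vector $e_0\otimes e_0$. The error is $\sqrt\theta\leq2^{-l/\xi}$.

Now let $\phi$ have TT ranks at most $r\leq(q^t-1)/2$. Then $\phi=\Pi\phi$ for a projection $\Pi$ of rank at most $r$ on the first $t$ sites, and $\|\Pi\varphi\|^2\leq1-\theta/2$. Contracting the first block of $\phi$ with $\varphi$ therefore multiplies the squared norm by at most $1-\theta/2$. It does not increase the remaining TT ranks. By induction,
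\[
|\langle\psi,\phi\rangle|^2\leq(1-\theta/2)^N\|\phi\|^2\leq e^{-1/2}\|\phi\|^2.
\]
Hence $\|\psi-\phi\|^2\geq1-e^{-1/2}>1/4$, and $r_{1/2}(\psi)>(q^t-1)/2\geq q^{t-2}$.
\end{proof}

Proposition \ref{prop:goodcut} holds for infinite dimensional sites. To pass from it to an entropy bound, however, one needs a hypothesis beyond Definition \ref{def:fact} and $S_{\max}$, such as \cite[Assumption 4.16]{Ali}.

\begin{example}\label{ex:volume}
Let $d=2N$ and $\theta_i=16^{-i}$. For $1\leq i\leq N$, put the sites $N+1-i$ and $N+i$ in the state $\sqrt{1-\theta_i}\,e_0\otimes e_0+\sqrt{\theta_i}\,\Phi_i$. Here $\Phi_i$ is maximally entangled of rank $2^{1/\theta_i}$, with Schmidt vectors orthogonal to $e_0$. Every site has entropy between $1$ and $2$, and $S(\rho_{1,N})\geq d/2$.

This state is $(1,1)$-factorizing. Pairs that do not cross the cut are projected onto their states by $O_L$ or $O_R$. Crossing pairs with $2i\leq l$ are projected onto their states by $O_B$. All other sites are projected onto $e_0$ by $O_L$ or $O_R$. The error is at most $(\sum_{2i>l}\theta_i)^{1/2}\leq2^{-l}$.
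\end{example}

Both examples exploit components of very small amplitude. The term $q^\xi$ in Theorem \ref{thm:upper} requires a different mechanism.

\section{Factorizing States with Large Entropy}\label{sec:lower}

We first describe the idea. We stretch $n$ maximally entangled pairs along the chain. The sites between the two ends of a pair hold labels, and each label applies a Weyl operator to the pair. The projections $P_L$ and $P_R$ then determine the state up to a matrix $Y$ inserted at the cut. Weyl operators commute up to phases, so the state is invariant under local operations that permute the labels. A traceless $Y$ leaves almost orthogonal phase patterns on the labels to its left and to its right. Averaging over the permutations of $m+m$ labels reduces its amplitude to roughly $2^{-m}$. One label will occupy about $\xi$ sites and serve about $q^\xi$ pairs.

The difficulty is that a cut may run through a label, in which case neither side could check that label. We overcome this by storing differences of consecutive labels, in such a way that every single site acts on the pairs by a unitary of its own.

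\subsection{Labels with Small Bias}

Fix positive integers $\mu,\nu,k,g$ and put $h=q^\mu$. Let $p\leq q^\nu$ be a prime with $p\equiv1\pmod h$. Let $\zeta\in\F_p$ have multiplicative order $h$, and let $\omega=e^{2\pi\mathrm i/p}$. We define
\[
Q=\Z_h^k,\qquad\Sigma=\{0,\ldots,g-1\}^k,\qquad n=g^k,\qquad\beta=\frac{kg}{h}+\frac{p}{q^\nu},
\]
and assume $\beta\leq1$. The $n$ elements of $\Sigma$ are called \emph{wires}. The parameters are chosen in Section \ref{sec:choice}.

On $\C^p$, with basis $(e_\alpha)_{\alpha\in\F_p}$, consider the unitaries
\[
Xe_\alpha=e_{\alpha+1},\qquad Ze_\alpha=\omega^\alpha e_\alpha,\qquad M_s(v)e_\alpha=e_{\zeta^{s\cdot v}\alpha}\qquad(s\in\Sigma,\ v\in Q).
\]
We have $ZX=\omega XZ$, and each $M_s$ is a representation of $Q$. A \emph{label} is an element $a=(v,c,c')$ of $\mathcal A=Q\times\{0,\ldots,q^\nu-1\}^2$. On the wire $s$ it defines the Weyl operator
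\[
\tau_s(a):=M_s(v)X^cZ^{c'}M_s(-v)=X^{c\zeta^{s\cdot v}}Z^{c'\zeta^{-s\cdot v}}.
\]

Let $\mathcal M=\bigotimes_{s\in\Sigma}\C^{p\times p}$, with the inner product $p^{-n}\tr(Y^*Y')$. The matrices $D(y)=\bigotimes_sX^{y_s}Z^{y_s'}$, for $y=(y_s,y_s')_s\in\F_p^{2n}$, form an orthonormal basis. Conjugation by $\bigotimes_s\tau_s(a)$ multiplies $D(y)$ by
\begin{equation}\label{eq:chi}
\chi_y(a)=\omega^{c'f(v)-cf'(v)},\qquad f(v)=\sum_sy_s\zeta^{-s\cdot v},\quad f'(v)=\sum_sy_s'\zeta^{s\cdot v}.
\end{equation}
Note that $\chi_{y+\tilde y}=\chi_y\chi_{\tilde y}$. Below, $\E$ always denotes a uniform average.

\begin{lemma}\label{lem:bias}
If $y\neq0$, then $|\E_a\chi_y(a)|\leq\beta$.
\end{lemma}

\begin{proof}
Suppose some $y_s'\neq0$. The other case is the same with $\zeta^{-1}$ in place of $\zeta$. Then $f'(v)$ is a nonzero polynomial of total degree less than $kg$, evaluated at $(\zeta^{v_1},\ldots,\zeta^{v_k})$. Each coordinate ranges over a set of $h$ field elements. By the Schwartz--Zippel lemma \cite{Schwartz}, $f'(v)=0$ for at most a fraction $kg/h$ of all $v$. For any other $v$, the sum of $\omega^{-cf'(v)}$ over $p$ consecutive values of $c$ vanishes. So its average over $c$ has modulus at most $p/q^\nu$.
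\end{proof}

\subsection{The State}

The chain consists of $2n$ \emph{ports} and $2n-1$ \emph{cells}. They alternate, with a port at each end. A cell is a row of $k\mu+2\nu$ sites $\C^q$, called \emph{digits}. We read a basis vector of a cell as the base $q$ expansions of $u\in Q$ and of $c,c'\in\{0,\ldots,q^\nu-1\}$, in this order. A port is a copy of $\C^p$. Until Section \ref{sec:choice}, a port counts as one site.

Order the wires arbitrarily. The $i$-th wire begins at port $i$, ends at port $n+i$, and passes through the cells in between. We identify the space $\C^p\otimes\C^p$ of its two ports with $\C^{p\times p}$, via $e_\alpha\otimes e_{\alpha'}\mapsto\sqrt p\,e_\alpha e_{\alpha'}^{T}$. Operators on the first port become left multiplications, and operators on the second port become right multiplications. The identity matrix is a maximally entangled state. A vector of the whole chain is now a function $F$ from digit strings $z$ to $\mathcal M$, with $\|F\|^2=\E_z\|F(z)\|^2$.

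Each digit carries a unitary \emph{gate} in $\mathcal M$ that depends on its value. Suppose the digit has value $\alpha$ and place value $q^\kappa$. On each wire $s$ that passes through its cell, the gate has the tensor factor
\[
M_s(\alpha q^\kappa\mathbf e_i),\qquad X^{\alpha q^\kappa},\qquad\text{or}\qquad Z^{\alpha q^\kappa},
\]
according to whether the digit belongs to the $i$-th coordinate of $u$, to $c$, or to $c'$. Here $\mathbf e_i$ is the $i$-th standard generator of $Q$. On all other wires the factor is the identity. For an interval $I$, let $G_I(z)$ be the product of the gates in $I$, from left to right. A whole cell thus contributes $M_s(u)X^cZ^{c'}$ to each wire $s$ passing through it. Our state is the unit vector
\begin{equation}\label{eq:state}
\psi(z):=G(z),
\end{equation}
where $G$ is the product of all gates.

Fix a cut, so that $G=G_LG_R$. Let $\mathcal M_0\subset\mathcal M$ be the algebra of the wires that cross the cut, tensored with the identity on the other wires. For $Y\in\mathcal M_0$ put
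\[
\psi_Y(z):=G_L(z)\,Y\,G_R(z).
\]

\begin{lemma}\label{lem:range}
\leavevmode
\begin{enumerate}
\item The map $Y\mapsto\psi_Y$ is an isometry from $\mathcal M_0$ onto the range of $P_LP_R$. Moreover, $\psi_Y\perp\psi$ if and only if $\tr Y=0$.
\item If $n_0$ wires cross the cut, then $\rho_L$ has exactly $p^{n_0}$ nonzero eigenvalues, and they are equal.
\item Let $J$ be a port, and let $L'$, $R'$ be the sites to its left and right. If a wire begins at $J$, then $P_{L'\cup J}=P_{L'}P_J$. If a wire ends at $J$, then $P_{J\cup R'}=P_JP_{R'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $G_L$ depends only on digits in $L$ and acts only on wires that begin in $L$. Hence $F\mapsto G_LF$ is a unitary supported on $L$. Likewise, $F\mapsto FG_R$ is a unitary supported on $R$. Together they map the constant function $\id$ to $\psi$. This constant function is a tensor product of one vector for each digit and one maximally entangled state for each wire. For it, (2) is clear, and the range of the product of the two support projections consists of the constant functions with values in $\mathcal M_0$. Applying the two unitaries gives (1) and (2).

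If a wire begins at $J$, take $L=L'\cup J$. The first unitary is then supported on $L'$, so $\rho_L=\rho_{L'}\otimes\id/p$. The other case of (3) is symmetric.
\end{proof}

\subsection{The Permutation Test}

Every cut lies inside, or at the boundary of, exactly one cell. We number the cells consecutively so that this is cell $0$. For $m\geq1$, let $W$ be the interval that begins with cell $-m-1$ and ends with cell $m+1$. If one of these two cells does not exist, then $W$ extends to the corresponding end of the chain, including the outermost port.

\begin{proposition}\label{prop:test}
For every $Y\in\mathcal M_0$ with $\tr Y=0$,
\[
\|P_W\psi_Y\|\leq\sqrt{2m+1}\,\Big(\frac{1+\beta}{2}\Big)^m\|Y\|.
\]
\end{proposition}

\begin{proof}
If $W$ is the whole chain, then $P_W=\rho$ and the left-hand side vanishes. So assume that $W$ contains at most one end of the chain. By \eqref{eq:support}, we may first apply to $\psi_Y$ any operator supported on $W$ whose adjoint fixes $\psi$.

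\textbf{I}. Call a wire \emph{inner} if both of its ports lie in $W$. Let $E$ be the orthogonal projection of $\mathcal M$ onto the matrices that are the identity on the inner wires. The map
\[
F\mapsto G_L\,E(G_L^{-1}FG_R^{-1})\,G_R
\]
is an orthogonal projection that fixes $\psi$ and sends $\psi_Y$ to $\psi_{EY}$. It is supported on $W$: the gates on the other wires cancel, and the gates on inner wires depend only on digits in $W$. Also, $EY\in\mathcal M_0$ is traceless and $\|EY\|\leq\|Y\|$. We may therefore assume $Y=EY$.

Then $Y$ acts only on crossing wires that are not inner. We divide these into two sets. The set $\Sigma_+$ contains those that end to the right of $W$. They pass through the cells $0,\ldots,m+1$. The set $\Sigma_-$ contains those that end in $W$. They begin to the left of $W$ and pass through the cells $-m-1,\ldots,0$. If $W$ contains the right end of the chain, then $\Sigma_+=\emptyset$. If it contains the left end, then $\Sigma_-=\emptyset$.

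\textbf{II}. Next we construct local symmetries of $\psi$. Write $G=G_<G_WG_>$, where $G_<$ and $G_>$ collect the gates before and after $W$. Split $G_W=UV$, where $V$ consists of the tensor factors of the wires that end in $W$, and $U$ of all the others. Define a unitary map $F\mapsto\widehat F$ by
\[
F=G_<\,U\,\widehat F\,V\,G_>.
\]
Then $\widehat\psi=\id$. Split $U=U_LU_R$ and $V=V_LV_R$ at the cut. Since $U_L,U_R$ commute with $V_L,V_R$,
\begin{equation}\label{eq:hat}
\widehat{\psi_Y}=U^{-1}U_LV_L\,Y\,U_RV_RV^{-1}=\Gamma Y\Gamma^{-1},\qquad\Gamma:=U_R^{-1}V_L.
\end{equation}

Call a wire \emph{long} if it begins to the left of $W$ and ends to the right of $W$. Let $\pi$ be a bijection of the digit strings on $W$, extended by leaving the other digits unchanged. Call $\pi$ \emph{admissible} if, for every $z$, the factors of $U(z)$ and $U(\pi z)$ on each long wire agree up to a scalar. Define a unitary $K_\pi$ by $\widehat{K_\pi F}(z)=\widehat F(\pi z)$. It fixes $\psi$.

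For admissible $\pi$, the matrix $U(z)U(\pi z)^{-1}$ acts only on wires that begin in $W$, and $G_<$ is the identity on these. Similarly, $V(\pi z)^{-1}V(z)$ acts only on wires that end in $W$, and $G_>$ is the identity on these. Therefore
\[
(K_\pi F)(z)=U(z)U(\pi z)^{-1}\,F(\pi z)\,V(\pi z)^{-1}V(z),
\]
and $K_\pi$ is supported on $W$. For any group $\Pi$ of admissible bijections, \eqref{eq:support} now gives
\begin{equation}\label{eq:average}
\|P_W\psi_Y\|\leq\big\|\E_{\pi\in\Pi}\,\widehat{\psi_Y}\circ\pi\big\|.
\end{equation}

\textbf{III}. We now pass from digits to labels. Let $(u_t,c_t,c_t')$ be the content of cell $t$. Define $v_t\in Q$ by $v_0=0$ and by $v_t-v_{t-1}=u_t$ for each cell $t$ in $W$. Replacing these $u_t$ by the $v_t$, $t\neq0$, is a bijective change of coordinates. With $a_t=(v_t,c_t,c_t')$, the contribution of cell $t$ to a wire $s$ passing through it is
\begin{equation}\label{eq:telescope}
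M_s(u_t)X^{c_t}Z^{c_t'}=M_s(-v_{t-1})\,\tau_s(a_t)\,M_s(v_t).
\end{equation}
In a product over consecutive cells, the inner factors $M_s$ cancel.

Put $T_-=\{-m-1,\ldots,-2\}$ and $T_+=\{1,\ldots,m\}$. If $W$ contains the left end of the chain, put $T_-=\emptyset$ instead. If it contains the right end, put $T_+=\emptyset$ instead. We call the labels $a_t$ with $t\in T_-\cup T_+$ \emph{free}, and all other coordinates \emph{frozen}. Given the frozen coordinates, the free labels are independent and uniform in $\mathcal A$. Since $v_{-1}$ and $a_0$ are frozen, so is every digit of cell $0$. This is why the position of the cut inside that cell does not matter.

By \eqref{eq:telescope}, the part of $\Gamma$ on the wires in $\Sigma_-\cup\Sigma_+$ has the form $\Lambda\Theta\Lambda'$. Here $\Lambda$, $\Lambda'$ are unitaries on these wires that depend only on frozen coordinates, and
\[
\Theta=\bigotimes_{s\in\Sigma_-}\Big(\prod_{t\in T_-}\tau_s(a_t)\Big)\otimes\bigotimes_{s\in\Sigma_+}\Big(\prod_{t\in T_+}\tau_s(a_t)\Big)^{-1}.
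\]
Fix the frozen coordinates and expand $\Lambda'Y\Lambda'^{-1}=\sum_yb_yD(y)$. Then $\sum_y|b_y|^2=\|Y\|^2$, and $b_0=0$ because $Y$ is traceless. Every $y$ that occurs splits as $y=y^-+y^+$, with $y^\pm$ supported on $\Sigma_\pm$. By \eqref{eq:chi} and \eqref{eq:hat},
\[
\widehat{\psi_Y}=\sum_{y\neq0}b_y\,\phi_y\,\Lambda D(y)\Lambda^{-1},\qquad
\phi_y:=\prod_{t\in T_-}\chi_{y^-}(a_t)\prod_{t\in T_+}\overline{\chi_{y^+}(a_t)}.
\]
The matrices $\Lambda D(y)\Lambda^{-1}$ are orthonormal. Hence, if $\Pi$ acts only on the free labels, \eqref{eq:average} yields
\begin{equation}\label{eq:scalar}
\|P_W\psi_Y\|\leq\|Y\|\,\max_y\big\|\E_{\pi\in\Pi}\,\phi_y\circ\pi\big\|_2.
\end{equation}
The maximum is over nonzero $y$ supported on $\Sigma_-\cup\Sigma_+$, and $\|\cdot\|_2$ is the $L^2$ norm for uniform free labels.

\textbf{IV}. Suppose $W$ contains an end of the chain. Then there are no long wires, and we take for $\Pi$ all bijections of the set $\mathcal A^m$ of free labels. The average in \eqref{eq:scalar} is the mean of $\phi_y$. Since one of $\Sigma_\pm$ is empty, this mean has modulus $|\E\chi_y|^m$. By Lemma \ref{lem:bias}, it is at most $\beta^m\leq((1+\beta)/2)^m$.

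Otherwise, let $\Pi$ permute the $2m$ free labels. By \eqref{eq:telescope}, the factor of $U$ on a long wire $s$ is
\[
M_s(-v_{-m-2})\,\tau_s(a_{-m-1})\cdots\tau_s(a_{m+1})\,M_s(v_{m+1}).
\]
The two outer factors are frozen, and Weyl operators commute up to scalars. So all these permutations are admissible.

If $\pi$ moves exactly $i$ positions from $T_-$ to $T_+$, then
\[
\langle\phi_y,\phi_y\circ\pi\rangle=|\E\,\chi_{y^-}\chi_{y^+}|^{2i}=|\E\chi_y|^{2i}\leq\beta^{2i}.
\]
The fraction of such permutations is $\binom mi^2/\binom{2m}m$. Averaging over a group is an orthogonal projection. Thus, as in \cite{BCWW},
\[
\big\|\E_\pi\,\phi_y\circ\pi\big\|_2^2=\E_\pi\langle\phi_y,\phi_y\circ\pi\rangle
\leq\binom{2m}m^{-1}\sum_{i=0}^m\binom mi^2\beta^{2i}
\leq\frac{2m+1}{4^m}(1+\beta)^{2m}.
\]
Inserting this into \eqref{eq:scalar} proves the proposition.
\end{proof}

\subsection{Lower Bounds}\label{sec:choice}

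We now embed each port isometrically into $\nu$ sites $\C^q$, which is possible since $p\leq q^\nu$. The state \eqref{eq:state} becomes a state on a chain of $q$-level sites. A port and a cell together have length
\[
w:=k\mu+3\nu.
\]
For sets of sites that do not split a port, the support projections act on the embedded space as before, and they vanish on the unused states of the ports they contain. Hence Lemma \ref{lem:range} and Proposition \ref{prop:test} remain valid for cuts outside the ports.

\begin{lemma}\label{lem:allcuts}
Let $m\geq1$ and $l\geq(m+2)w$. For every cut of the $q$-level chain, there are orthogonal projections $O_L$, $O_R$, $O_B$, supported as in Definition \ref{def:fact}, with
\[
\|O_BO_LO_R-\rho\|\leq\sqrt{2m+1}\,\Big(\frac{1+\beta}2\Big)^m.
\]
\end{lemma}

\begin{proof}
Take $O_B=P_B$. If the cut is not inside a port, take $O_L=P_L$ and $O_R=P_R$. Then $O_BO_LO_R-\rho=P_B(P_LP_R-\rho)$. By Lemma \ref{lem:range}(1), $P_LP_R-\rho$ is the projection onto $\{\psi_Y:\tr Y=0\}$. The interval $W$ has at most $(m+2)w$ sites on either side of the cut. So $W\subset B$ and $P_B\leq P_W$, and Proposition \ref{prop:test} gives the claim.

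Suppose the cut is inside a port $J$. Take $O_L=P_{L'}$ and $O_R=P_{R'}$, with $L'$, $R'$ as in Lemma \ref{lem:range}(3) and $P_\emptyset=\id$. Consider the auxiliary cut just after $J$ if a wire begins at $J$, and just before $J$ otherwise. By that lemma, $P_JO_LO_R$ is the product of the two support projections of the auxiliary cut. The interval $W$ of the auxiliary cut contains $J$. On either side of the original cut it meets at most $m+2$ ports and $m+2$ cells, so again $W\subset B$. In particular $P_B=P_BP_J$, and we conclude as before.
\end{proof}

It remains to choose the parameters so that almost all sites store the increments $u$.

\begin{theorem}[Optimality of the Exponent]\label{thm:main}
There are absolute constants $\xi_0$ and $c_1$ with the following property. For all $q\geq2$, $\xi\geq\xi_0$ and $d\geq q^\xi$, there is an $(8,\xi)$-factorizing state $\psi$ on $d$ sites of dimension $q$, and a cut $j$, such that
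\[
S(\rho_{1,j})\geq q^{\xi-c_1\sqrt{\xi\log\xi}}\,\log q,\qquad
\log_qr_{1/2}(\psi)\geq q^{\xi-c_1\sqrt{\xi\log\xi}}.
\]
The nonzero eigenvalues of $\rho_{1,j}$ are equal, and all operators in \eqref{eq:fact} can be chosen to be orthogonal projections.
\end{theorem}

\begin{proof}
Let $\mu=\lceil\sqrt{\xi\log\xi}\,\rceil$ and $h=q^\mu$. By Linnik's theorem (see \cite[Chapter 18]{IK}), there is a prime $p\equiv1\pmod h$ with $p\leq h^{c_0}$, where $c_0$ is an absolute constant. Set
\[
\nu=\lceil\log_q(p\xi)\rceil,\qquad
k=\Big\lfloor\frac{\xi-3\nu-3}{\mu}\Big\rfloor,\qquad
g=\Big\lfloor\frac{h}{k\xi}\Big\rfloor.
\]
All the following estimates are uniform in $q$. We have $\nu=O(\mu)$. For large $\xi$, we also have $1\leq k\leq\xi/2$ and $h\geq\xi^2$, and hence $g\geq h/\xi^2$. Consequently,
\begin{equation}\label{eq:n}
\beta\leq\frac2\xi,\qquad w\leq\xi-3,\qquad
\log_qn\geq k\mu-2k\log\xi\geq\xi-O(\sqrt{\xi\log\xi}).
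\end{equation}

Put $\gamma=1-\log(1+\beta)$, so that $(1+\beta)/2=2^{-\gamma}$. Then $1\geq\gamma\geq1-3/\xi\geq1/2$ and $w\leq\gamma\xi$. Given $l$, let $x=l/\xi$. If $x<3$, then $\varepsilon(l)\geq1$ and we take all three operators to be the identity. Otherwise let $m=\lfloor x/\gamma\rfloor-2\geq1$. Then $(m+2)w\leq l$, $\gamma m\geq x-3$ and $2m+1\leq4x\leq(1+x)^2$. Lemma \ref{lem:allcuts} bounds the error by
\[
\sqrt{2m+1}\,2^{-\gamma m}\leq8(1+x)2^{-x}.
\]
Thus $\psi$ is $(8,\xi)$-factorizing.

The chain has at most $2nw\leq2\xi q^{\xi-3\nu-3}\leq q^\xi$ sites, and we pad it to length $d$. All $n$ wires cross the cut just after port $n$. By Lemma \ref{lem:range}(2), this cut has $p^n$ equal Schmidt coefficients. Its entropy is $n\log p$, and
\begin{equation}\label{eq:flat}
r_\delta(\psi)\geq(1-\delta^2)p^n.
\end{equation}
Since $p>h\geq q^2$, both bounds follow from \eqref{eq:n}.
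\end{proof}

\begin{corollary}\label{cor:pure}
For each $0<\eta<1$ there is a constant $C_\eta$ such that, for all $q\geq2$ and all sufficiently large $\xi$, some state on $q$-level sites satisfies Definition \ref{def:fact} with the error $C_\eta2^{-l/\xi}$ and has entropy at least $q^{(1-\eta)\xi}$ across a cut.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main} with $(1-\eta/2)\xi$ in place of $\xi$, and put $C_\eta=\sup_{x\geq0}8(1+x)2^{-\eta x/2}$.
\end{proof}

In the setting of \cite{Ali}, the constants in \eqref{eq:fact} are fixed and the sites are large. This case follows by merging sites.

\begin{corollary}\label{cor:merge}
For arbitrarily large $d$ there is an $(8,1)$-factorizing state on $d$ sites of dimension $d^{1+o(1)}$ such that
\[
S(\rho_{1,d/2})\geq d\qquad\text{and}\qquad r_\delta(\psi)\geq(1-\delta^2)2^d\quad\text{for all }0<\delta<1.
\]
In particular, its single site entropies are bounded by some $S_{\max}=(1+o(1))\log d$, while $S(\rho_{1,d/2})\geq2^{(1-o(1))S_{\max}}$.
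\end{corollary}

\begin{proof}
Take $q=2$ and a large integer $\xi$ in the proof of Theorem \ref{thm:main}. Before padding, there are at most $nw\leq n\xi$ qubits on each side of the cut after port $n$. Pad both sides to $n\xi$ qubits, and merge consecutive groups of $\xi$ qubits into single sites. This gives $d=2n$ sites of dimension $2^\xi$, and $2^\xi=d^{1+o(1)}$ by \eqref{eq:n} and $n\leq2^\xi$. Since $l$ new sites contain $l\xi$ qubits, the state is $(8,1)$-factorizing. Finally, $p^n\geq4^n=2^d$, and \eqref{eq:flat} applies.
\end{proof}

\section{Summary}\label{sec:summary}

Fix $C\geq8$ and $q\geq2$. By Theorems \ref{thm:upper} and \ref{thm:main}, the largest entropy across a cut of a $(C,\xi)$-factorizing state on $q$-level sites is $q^{(1+o(1))\xi}$ as $\xi\to\infty$. Together with Proposition \ref{prop:power}, they also show that for $d\geq q^\xi$ the worst-case value of $\log_qr_{1/2}$ is $q^{(1+o(1))\xi}+\Theta(\xi\log d)$.

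\subsection*{Key Ingredients}
The upper and lower bounds meet because they count the same quantity. In Proposition \ref{prop:goodcut}, each doubling of the block length removes one bit of entropy per $\xi$ sites. This can happen about $\xi\log q$ times. In the construction, the order of the labels is immaterial, and forgetting the order of $m$ labels saves about $\log m$ bits per label. This is again one bit per label for each doubling, until $m$ reaches the number $q^{(1-o(1))\xi}$ of possible labels. The storage of differences in \eqref{eq:telescope} is what makes the test work at all cuts, and not only between labels.

\subsection*{Ground States}
Our results do not contradict \cite{AKLV,Huang}, and they do not exclude better bounds for the Hamiltonians of \cite{Ali}. They show that such bounds need more information about the Hamiltonian than \eqref{eq:fact} records. An argument based only on \eqref{eq:fact} and the site dimension cannot avoid an entropy constant exponential in $\xi\log q$, nor a rank constant doubly exponential in it.

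\subsection*{Intervals}
Definition \ref{def:fact} concerns one cut at a time, as in \cite{Hastings,Ali}. Gapped ground states also admit a factorization with respect to an interval and its complement (see \cite{HMNS} and \cite[Theorem 4.1]{DFC}). We make no claim about that version, nor about the decay of correlations between arbitrary regions assumed in \cite{BH}. We do not know whether the interval version yields an entropy bound polynomial in $\xi$.

\subsection*{The Remaining Gap}
Our two entropy bounds differ by a factor $q^{O(\sqrt{\xi\log\xi})}$. The loss comes from the degree restriction in Lemma \ref{lem:bias} and from the size of the prime $p$. We leave open whether it can be reduced to a polynomial in $\xi$.

\end{document}
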